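# An Efficiency Theorem for Empirical Methods That Cannot Suspend Judgment

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Mayo-Wilson showed that a deterministic method obeying Ockham's razor minimizes worst-case retractions in every complexity class at once, even against randomized competitors. Their method suspends judgment whenever the simplest theories are tied. In this paper, we determine what remains of their theorem for convergent methods that must always name an unrefuted theory. We keep their model, in which a theory is a finite set of effects observed without error, and we count only retractions.

Let $v_n$ be the minimax expected number of retractions of such methods over worlds of complexity at most $n$. We prove that every problem has a single randomized method whose worst case is at most $v_n+(1+o(1))\sqrt{v_n\ln v_n}$ for all $n$, where the error term vanishes as $v_n$ grows. The coefficient 1 is best possible. Deterministic methods can come within a factor 4 of the deterministic optima, and no smaller factor works for all problems. The razor costs nothing where there is no tie. But there is a problem in which all deterministic methods, and all methods that always choose a simplest theory, have unbounded retractions in every class, while breaking ties at random in favor of maximally complex theories costs less than $n+3$. Finally, in the worst case over all worlds, randomization can reduce $d$ retractions to $\frac12+\dots+\frac1{d+1}$, and no further.

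## 1 Introduction

For decades after Copernicus, astronomers could not settle which planetary system was correct, and yet their tables had to be computed from one system or another. The predicament is still common. A model selection routine has to return a model, and an engineer has to build on some theory. Even a Bayesian must put her credence somewhere among the theories that the data have left standing.

Formal learning theory has usually defended simplicity for a scientist who is free to wait. Kelly (2007) proved that Ockham's razor minimizes retractions before convergence to the truth, and Luo and Schulte (2006) characterized the learners that minimize mind changes. Kelly and Mayo-Wilson (2008) admitted arbitrary randomized competitors. Their theorem carries three messages: one method is optimal in all complexity classes simultaneously, that method favors simplicity, and it has no use for chance. The method in question, however, answers "?" whenever two simplest theories are tied, and abandoning that answer is free. So it is natural to ask:

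"If the scientist must always name an unrefuted theory, is there still an efficient method, does it favor simplicity, and can it do without coin flips?"

In this paper, we answer all three parts. Exact efficiency is lost, but randomized methods recover it asymptotically, and we find the leading term of the excess exactly (Theorem 1). Deterministic methods lose a factor of exactly 4 (Theorem 2). Simplicity remains a safe guide in the absence of ties, but at ties it can be infinitely worse than its opposite (Theorem 3). Within one complexity class, the advantage of randomization is unbounded. Over all worlds at once, it obeys a sharp harmonic law (Theorem 4). These results concern retractions alone, evaluated at the outset of inquiry, and no method is claimed to be computable.

We know of no earlier statement of these theorems, but the proofs borrow from several sources.

The method in Theorem 1 uses multiplicative weights (Littlestone and Warmuth 1994) with lazy switching (Blum and Burch 2000; Geulen, Vöcking and Winkler 2010). It injects new weight over time (Herbster and Warmuth 1998), and it gives each advisor its own learning rate (Bubeck et al. 2017; Foster et al. 2017; Chen, Luo and Wei 2021). The matching lower bound uses random losses, as in Cesa-Bianchi et al. (1997). What is new is the sharp coefficient for infinitely many nested classes at once, with each class measured against its own minimax value.

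The number 4 comes from online bidding (Chrobak et al. 2006). There, randomization lowers the ratio only to $2.718\ldots$, whereas here it lowers it to 1. Harmonic savings from randomization are familiar in particular problems (Freivalds, Bārzdiņš and Podnieks 1991; Borodin, Linial and Saks 1992). Theorem 4 shows that no problem allows more. One step in its proof is a randomized form of the Helly number argument described by Hanneke, Livni and Moran (2021).

## 2 Stochastic Empirical Inquiry

### 2.1 Worlds, Theories and Complexity

Let $E$ be a countable set of *effects*. A *problem* is a nonempty set $K$ of finite subsets of $E$, called *theories*. A theory says that its effects, and no others, will eventually be observed. A *world* $w$ is an infinite sequence of pairwise disjoint subsets of $E$ whose union $S_w$ is a theory. The *input sequence* at stage $t$ is the initial segment $e=w|t$ of length $t$, and $S_e$ is the union of its entries. To *present* a set of effects is to give, as the next input, those of its members that have not yet appeared.

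The *unrefuted* theories at $e$ form the set
$$K_e=\{T\in K: S_e\subseteq T\}.$$
Its minimal members are the *simplest* theories at $e$. There is a *tie* at $e$ if there is more than one. If there is no tie, then the simplest theory is contained in every member of $K_e$, because theories are finite. These notions depend only on $S_e$, so we also apply them to sets of effects.

The *complexity* $c(S)$ of a theory $S$ is the largest $n$ for which $K$ contains a chain $S_0\subsetneq\dots\subsetneq S_n=S$. The complexity of a world $w$ is $c(S_w)$.

### 2.2 Methods

A *method* $M$ assigns to each input sequence $e$ a random variable $M_e$ with values in $K\cup\{?\}$. The variables live on one probability space and may be correlated in any way. The answer to the empty sequence is "?". Taking the current answer as the state makes $M$ a discrete state method in the sense of Kelly and Mayo-Wilson. The method is *deterministic* if each $M_e$ is constant.

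## 3 Methodological Properties

### 3.1 Consistency and Decisiveness

A method is *consistent* if $\Pr(M_{w|t}=S_w)\to1$ in every world $w$. It is *decisive* if $M_e\in K_e$ for every nonempty $e$. Refuted answers have to be excluded along with "?", since a stale theory could otherwise serve as a way of suspending judgment.

### 3.2 Two Decisive Forms of Ockham's Razor

A decisive method cannot follow the original razor at a tie, so we consider two substitutes. A decisive method is *Ockham* if its answer is always one of the simplest theories. It is *weakly Ockham* if it answers the simplest theory whenever there is no tie.

Ockham methods are weakly Ockham. Weakly Ockham methods are consistent, because $S_w$ is the unique simplest theory once all of its effects have appeared.

## 4 Efficiency of Decisive Inquiry

### 4.1 Worst-Case Retractions

A decisive method *retracts* at stage $t\ge2$ of $w$ if $M_{w|t}\ne M_{w|t-1}$. Let $\rho(M,w)$ be the total number of retractions. For $n\le\infty$, define
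$$R_n(M)=\sup\{\mathbb E\,\rho(M,w): c(S_w)\le n\}.$$
Let $v_n$ be the infimum of $R_n(M)$ over consistent decisive methods, and let $d_n$ be the infimum over the deterministic ones. The optimal method may vary with $n$, and it may use answers of complexity greater than $n$.

Kelly and Mayo-Wilson take the supremum over worlds of complexity exactly $n$. The two suprema agree whenever each theory of lower complexity is contained in one of complexity $n$, since every initial segment of a simpler world then extends to a world of complexity $n$.

Let $J$ be the set of complexities of theories in $K$. It is an initial segment of the natural numbers. If it has a largest element, then $R_n$, $v_n$ and $d_n$ are constant from that element on, so it suffices to consider $n\in J$. When "?" is allowed, the minimax value for $n\in J$ is $n$, and one deterministic method attains all of these values.

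**Proposition 1.** *For each consistent decisive $M$ and each $\varepsilon>0$, there is a weakly Ockham $M'$ with $R_n(M')\le R_n(M)+\varepsilon$ for all $n\le\infty$. If $M$ is deterministic, then $M'$ can be taken deterministic, with $\varepsilon=0$. Moreover, $d_n\ge v_n\ge n$ for $n\in J$.*

**Proof.** We run $M$ on a padded sequence $e^*$, built one stage at a time. At stage $t$, present the new input to $M$. If there is no tie at $e$ and $S$ is the simplest theory, also present $S$. Then append empty inputs until
$$\Pr(M_{e^*}\ne S)\le\varepsilon2^{-t-1},$$
which consistency permits. By induction, $S_e\subseteq S_{e^*}\subseteq\bigcap K_e$, so $K_{e^*}=K_e$. Let $M'_e=S$ if there is no tie, and $M'_e=M_{e^*}$ otherwise.

Padding turns a world $w$ into a world $w^*$ with the same theory. The answers $M_{(w|t)^*}$ form a subsequence of the answers of $M$ in $w^*$, and altering one of them adds at most two changes. Hence $\mathbb E\rho(M',w)\le\mathbb E\rho(M,w^*)+\varepsilon$. If $M$ is deterministic and $\varepsilon<1$, no answer is altered.

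Finally, presenting the members of a chain $S_0\subsetneq\dots\subsetneq S_n$ in turn makes every weakly Ockham method retract $n$ times. □

### 4.2 The Efficiency Theorems

**Theorem 1 (Stochastic Efficiency).**

*(a) There is an absolute constant $C$ such that every problem has a weakly Ockham method $M$ satisfying, for all finite $n$,*
$$R_n(M)\le v_n+\sqrt{v_n\ln(v_n+1)}+C\sqrt{v_n+1}.$$

*(b) Let $0\le\theta<1$ and $C\ge0$. There is a finite problem in which no decisive method satisfies, for all finite $n$,*
$$R_n(M)\le v_n+\theta\sqrt{v_n\ln(v_n+1)}+C\sqrt{v_n+1}.$$

**Proof of (a).** For $k\ge3$, let $n(k)$ be the largest $n\in J$ with $v_n\le k^2$. Since $v_n\ge n$, there are only finitely many such $n$. By Proposition 1, choose a weakly Ockham $M^k$ with $R_{n(k)}(M^k)\le k^2+1$. If there is no such $n$, let $M^k$ be any weakly Ockham method.

Combine these methods by Proposition 5. The result $M$ always gives the answer of some $M^k$, so it is weakly Ockham. Given $n\in J$ with $v_n<\infty$, put $k=\max(3,\lceil\sqrt{v_n}\rceil)$. Then $n(k)\ge n$, so
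$$R_n(M)\le k^2+\sqrt{k^2\ln k^2}+C_1k.$$
Since $k^2=v_n+O(\sqrt{v_n+1})$, the bound follows.

**Proof of (b).** Apply Proposition 6 with some $\theta'\in(\theta,1)$. In the resulting problems, Proposition 3 gives $v_n\le g_n+o(\sqrt g)$ for all $n\le N$. So the proposed bound is at most $g_n+(\theta+o(1))\sqrt{g\ln g}$. But every decisive method has
$$R_n(M)\ge g_n+(\theta'-o(1))\sqrt{g\ln g}$$
for some $n\le N$. Take $g$ large. □

In particular, a decisive method that is exactly optimal in all classes need not exist. Without chance, even asymptotic optimality fails, although the benchmark $d_n$ is easier to meet than $v_n$.

**Theorem 2 (Deterministic Efficiency).**

*(a) Every problem has a deterministic weakly Ockham method $M$ with $R_n(M)\le4d_n$ for all finite $n$.*

*(b) Let $0\le\theta<4$ and $C\ge0$. There is a finite problem in which no deterministic decisive method has $R_n(M)\le\theta d_n+C$ for all finite $n$.*

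**Proof of (a).** For $k\ge0$, let $n(k)$ be the largest $n\in J$ with $d_n<2^k$. Choose a deterministic weakly Ockham $D^k$ with $R_{n(k)}(D^k)<2^k$, or an arbitrary one if there is no such $n$. At $e$, let $M$ follow $D^k$ for the least $k$ such that $D^k$ has retracted fewer than $2^k$ times along $e$.

Let $n\in J$ have $d_n<\infty$, and let $k$ be least with $d_n<2^k$. In a world of complexity at most $n$, the index followed never decreases and never exceeds $k$. While $M$ follows $D^j$, its answers form at most $2^j$ constant runs. So $M$ retracts at most $2^{k+1}-2\le4d_n$ times.

**Proof of (b).** Take $N$ from Proposition 7 and an integer $m\ge\theta(2N+1)+C+1$. In the problem described there, Proposition 3 gives, for $n\le N$,
$$\theta d_n+C\le\theta\bigl(m(n+1)+2N+1\bigr)+C\le m(\theta n+5).$$
By Proposition 7, every deterministic decisive method exceeds the right side for some $n\le N$. □

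## 5 Simplicity and Chance at Ties

### 5.1 Ockham's Razor Reversed

The methods just constructed need not choose a simplest theory at a tie. Sometimes they must not.

**Theorem 3 (Reversal).** *There is a problem with theories of every finite complexity in which:*

*(a) every deterministic decisive method, and every Ockham method, has $R_n=\infty$ for all $n$;*

*(b) some stochastic weakly Ockham method, which answers a maximal theory at every tie, has $R_n<n+3$ for all finite $n$.*

**Proof.** Take disjoint blocks $B_1,B_2,\dots$ of effects with $|B_m|=2m$. The theories are the sets $S\subseteq B_m$ with $m\le|S|<2m$. Such a set has complexity $|S|-m$.

(a) Against a deterministic method, nature presents one effect of $B_m$. Then, $m-1$ times, she presents an effect of $B_m$ that the current answer omits. This forces $m-1$ retractions in a world of complexity 0.

Against an Ockham method, she presents $m$ distinct effects of $B_m$, chosen at random one at a time. Before each of the last $m-1$ steps, the answer has size $m$, so it omits $m$ of the fewer than $2m$ remaining effects. It is therefore refuted with probability at least $1/2$. Since $m$ is arbitrary, $R_0=\infty$ in both cases.

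(b) Answer a fixed theory from $B_1$ until an effect appears and reveals the block $B_m$. Order $B_m$ uniformly at random. While $|S_e|<m$, answer $B_m$ minus the first effect that has not appeared. Afterwards, answer $S_e$.

While $|S_e|<m$, the omitted effect is uniformly distributed over those that have not appeared. When their number falls from $u$ to $u'$, the answer changes with probability
$$\frac{u-u'}{u}\le\frac1{u'+1}+\dots+\frac1u.$$
These probabilities sum to at most $\sum_{j=m+1}^{2m}1/j<\ln2$. Leaving the initial answer and switching to $S_e$ cost at most two more retractions. At most $n$ follow in a world of complexity at most $n$. □

A complex theory is hard to refute, so it can stand in for "?". If no theory is safe from refutation, the scientist can still hide from nature which risk she is taking.

The failure of the razor also occurs in a standard application. In the *causal problem* on $m\ge2$ variables, an effect says that two variables are dependent given some set of the others. A theory is the set of d-connection statements of a directed acyclic graph. Schulte, Luo and Greiner (2010) study this problem with suspension of judgment allowed.

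**Proposition 2.** *In the causal problem, $d_\infty\le m(m-1)+1$, but every deterministic Ockham method has $R_\infty\ge2^{m-2}$.*

**Proof.** We use two facts due to Verma and Pearl (1990). Two variables are adjacent exactly when no set d-separates them. Also, the adjacencies and unshielded colliders determine the theory.

Suppose that one theory contains another and their graphs have the same adjacencies. The middle vertex of an unshielded triple is a collider exactly when it lies outside a set that separates the ends. So the graphs have the same unshielded colliders, and the theories are equal. Hence all complexities are at most $\binom m2$. Answering $S_e$ when it is a theory, and the complete graph otherwise, therefore costs at most $2\binom m2+1$ retractions.

Now fix variables $X,Y$, and present all effects that concern other pairs. An unrefuted graph is complete or lacks only the edge between $X$ and $Y$. In the latter case, exactly one set separates $X$ from $Y$, namely the set of variables $V$ that are not colliders on the path $X-V-Y$. Every set $Z$ of other variables arises in this way: order the variables as $Z$, $X$, $Y$, and then the rest.

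So there are $2^{m-2}$ simplest theories, each omitting a different single effect. By always presenting the effect that the current answer omits, nature makes a deterministic Ockham method retract $2^{m-2}$ times. □

### 5.2 The Harmonic Law

In Theorem 3, $d_n$ is infinite and $v_n$ is finite for every finite $n$. No such gap is possible in the worst case over all worlds. Write $H_k=1+\frac12+\dots+\frac1k$ and $H_\infty=\infty$.

**Theorem 4 (Harmonic Law).** *In every problem,*
$$H_{d_\infty+1}-1\le v_\infty\le d_\infty.$$
*For every finite value of $d_\infty$, each bound is attained by some finite problem.*

**Proof.** The upper bound is immediate. A chain of $d+1$ theories attains it, by Proposition 1. For the lower bound, let $r$ be the rank of the problem (Section 6.1). Proposition 4 gives $d_\infty\le r$, and Propositions 1 and 8 give $v_\infty\ge H_{r+1}-1$.

For equality, let $K$ consist of the $d$-element subsets of a set of size $d+1$. Nature forces $d$ retractions from a deterministic method by presenting the effect that the current answer omits. A method that keeps each answer until it is refuted makes no more. So $d_\infty=d$. Omitting the first unpresented effect in a random order costs at most $\frac12+\dots+\frac1{d+1}$, by the calculation in Theorem 3(b). □

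## 6 Subsidiary Concepts

### 6.1 Rank

Let $\mathcal A_0$ be the family of sets of effects that are contained in some theory. A theory is *admissible* at $A\in\mathcal A_0$ if a weakly Ockham method may answer it when $S_e=A$. At a tie, every theory containing $A$ is admissible. Otherwise only the simplest one is.

Let $\mathcal A_{k+1}$ consist of those $A\in\mathcal A_0$ such that every theory admissible at $A$ is inadmissible at some $B\in\mathcal A_k$ with $B\supseteq A$. By induction, $\mathcal A_{k+1}\subseteq\mathcal A_k$. The *rank* of $A$ is $\sup\{k:A\in\mathcal A_k\}$. The rank $r$ of the problem is the supremum of the ranks of these sets.

### 6.2 Forest Problems

Fix integers $b\ge2$ and $g_0,\dots,g_N\ge1$. For $j\le N$, *tree $j$* is a complete $b$-ary tree of depth $g_j$, and $V_j$ is its set of nonroot nodes. A *branch* is the set of nonroot nodes on a path from the root to a leaf.

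The effects are the members of the disjoint sets $V_j$, together with $z_1,\dots,z_N$ and $y_0,\dots,y_N$. Put $Z_i=\{z_1,\dots,z_i\}$, with $Z_0=\emptyset$, and $Y_i=\{y_0,\dots,y_i\}$. Let $P_j$ range over the branches of tree $j$. For each $i\le N$, the *forest problem* contains:

1. the *core* theories $Z_i\cup P_0\cup\dots\cup P_N$, said to have *level* $i$;
2. the *covering* theories $Z_i\cup P_i\cup\bigcup_{j\ne i}V_j\cup Y_N$, also of level $i$;
3. the theory $Y_i$, of level 0.

A core theory of level $i$ contains only the core theories with the same branches and level at most $i$. So it has complexity $i$, as does $Y_i$. Every covering theory properly contains $Y_N$, so its complexity exceeds $N$.

In the lower bounds, nature keeps a current node in each tree, starting at the root. She *advances* a tree by presenting a child of its current node, which becomes current. The tree is *finished* when she reaches a leaf. Otherwise she presents only sets $Z_h$. We use three evident facts.

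- **(F1)** A theory of level $j$ contains at most one child of the current node of tree $j$.
- **(F2)** Once $Z_h$ has been presented, every unrefuted theory has level at least $h$.
- **(F3)** If the $z$-effects presented so far are exactly those in $Z_h$, then the input extends to a world of complexity $h$.

## 7 Upper Loss Bounds

**Proposition 3.** *In a forest problem, $v_n\le d_n\le g_n+2n+1$ for $n\le N$.*

**Proof.** Fix an enumeration of $K$. Answer $S_e$ if it is a theory. Otherwise answer the first unrefuted covering theory of level $n$, or, failing that, the first unrefuted theory. This method is decisive and consistent.

In a world of complexity at most $n$, some covering theory of level $n$ is always unrefuted. Which ones are unrefuted depends only on the deepest node of tree $n$ that has been presented, and that changes at most $g_n$ times. Also, $S_e$ passes through at most $n+1$ theories. Each of them adds at most two retractions, and the last adds at most one. □

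**Proposition 4.** *In every problem, $d_\infty\le r$.*

**Proof.** Assume that $r$ is finite. Keep the current answer as long as it is admissible. When a new answer is needed at a set $A$ of rank $k$, use the fact that $A\notin\mathcal A_{k+1}$. It provides a theory that is admissible at $A$ and at every superset of $A$ in $\mathcal A_k$. Answer that theory. The next retraction, if there is one, occurs at a set of rank less than $k$. □

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. Given decisive methods $M^3,M^4,\dots$, there is a decisive method $M$ that always gives the current answer of some $M^k$ and that satisfies, for all worlds $w$ and all $k\ge3$,*
$$\mathbb E\rho(M^k,w)\le k^2+1\quad\Longrightarrow\quad\mathbb E\rho(M,w)\le k^2+k\sqrt{2\ln k}+C_1k.$$

**Proof.** Run the methods $M^k$ independently. Each of them *owns* two *slots*. A slot $i$ has a rate $\eta_i\le1/2$, a mass $\pi_i$ and an opening time $s_i$:

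| Slot of $M^k$ | $\eta_i$ | $\pi_i$ | $s_i$ |
|---|---|---|---|
| early | $(\ln k)/k$ | $k^{-3}$ | $0$ |
| late | $\sqrt{2\ln k}\,/k$ | $k^{-1}$ | $k^2/\ln k$ |

The late slot yields the sharp coefficient. It opens late so that nature cannot profit from attacking methods with much larger budgets, and the early slot stands in for it until then.

Put $G(\lambda)=\sum_{i:\,s_i\le\lambda}\pi_i/\eta_i$. The early slots contribute a convergent series. If $m$ is the largest index with $m^2/\ln m\le\lambda$, the late slots contribute
$$\sum_{k=3}^m\frac1{\sqrt{2\ln k}}=O\!\left(\frac m{\sqrt{\ln m}}\right)=O(\sqrt\lambda).$$
So $G(\lambda)\le C_0\sqrt{\lambda+1}$ for an absolute constant $C_0$.

*The weights.* We maintain a clock $\lambda$ and weights $p_i$, all initially 0. To *refill* is to advance the clock until $\sum_ip_i=1$, while the weights grow according to
$$\frac{dp_i}{d\lambda}=\eta_ip_i+\pi_i\,\mathbf 1[s_i\le\lambda\le s_i+1].$$
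The rates are bounded, and the slots opened by any given time have finite total mass. So the total weight is finite and continuous in $\lambda$. It grows without bound, so every refill ends.

At stage 1, refill. At each later stage, multiply $p_i$ by $1-\eta_i$ for every slot whose owner retracts at that stage, and then refill.

*The method.* At stage 1, put a token on slot $i$ with probability $p_i$. At a later stage, if the token is on a slot $i$ whose owner retracts, lift it with probability $\eta_i$. Put a lifted token on slot $j$ with probability proportional to the weight that $j$ gains in the refill. These choices use fresh random numbers. The method $M$ gives the answer of the owner of the token's slot.

Fix $w$, and condition on the answers of all the $M^k$ in $w$. This determines the weights and the clock. By induction, the token is on slot $i$ with probability $p_i$ at the end of each stage, because the probability of lifting it equals the total weight gained in the refill.

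*Retractions are bounded by the clock.* The method $M$ retracts only when the owner of the token's slot does. So its probability of retracting at a stage is at most the total weight, before reduction, of the slots whose owners retract. That is exactly the amount by which the reductions lower the potential
$$\Psi=\sum_ip_i/\eta_i.$$
During a refill,
$$\frac{d\Psi}{d\lambda}\le1+\sum_i\frac{\pi_i}{\eta_i}\,\mathbf 1[s_i\le\lambda\le s_i+1].$$
The potential starts at 0 and is never negative. Hence, through any stage that ends with the clock at $\lambda$, the conditional expected number of retractions of $M$ is at most
$$\lambda+G(\lambda)\le\lambda+C_0\sqrt{\lambda+1}.\tag{1}$$

*The clock is bounded by each method's retractions.* At any moment, let $L_i$ count the reductions of $p_i$ made so far at clock readings at least $s_i$. If $\lambda\ge s_i+1$, then all the mass $\pi_i$ has entered the slot, so
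$$1\ge p_i\ge\pi_i\exp\bigl(\eta_i(\lambda-s_i-1)\bigr)(1-\eta_i)^{L_i}.$$
For $0<\eta\le1/2$ we have $-\ln(1-\eta)\le\eta+\eta^2/2+\eta^3$. Therefore
$$\lambda\le s_i+1+\frac{\ln(1/\pi_i)}{\eta_i}+\left(1+\frac{\eta_i}2+\eta_i^2\right)L_i.\tag{2}$$
This holds trivially when $\lambda<s_i+1$.

Fix $k$, and let $s$ and $\eta$ be the opening time and rate of its late slot. Let $\lambda$ be the clock reading after some stage, and put $\lambda_0=\min(\lambda,s)$. Let $L'$ count the retractions of $M^k$ processed before the clock first reads $\lambda_0$. Applying (2) to the early slot at that moment gives
$$\lambda_0\le1+3k+\left(1+\frac{\ln k}k\right)L'.$$
If $L'\le s$, then $L'(\ln k)/k\le k$. If $L'>s$, then $\lambda_0<L'$. In both cases,
$$\lambda_0\le L'+4k+1.$$

If $\lambda>s$, apply (2) to the late slot and substitute this bound for $s=\lambda_0$. The retractions counted there are disjoint from those counted by $L'$. So, whether or not $\lambda>s$,
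$$\lambda\le\Lambda:=\left(1+\frac\eta2+\eta^2\right)\rho(M^k,w)+\frac{\ln k}\eta+4k+2.$$

Now remove the conditioning. Both $\eta k^2/2$ and $(\ln k)/\eta$ equal $\frac12k\sqrt{2\ln k}$. So the hypothesis on $M^k$ gives
$$\mathbb E\Lambda\le k^2+k\sqrt{2\ln k}+O(k).$$
By (1) and Jensen's inequality, $\mathbb E\rho(M,w)\le\mathbb E\Lambda+C_0\sqrt{\mathbb E\Lambda+1}$, which is the required bound. □

## 8 Lower Loss Bounds

When nature randomizes, her choices are independent of the method's. If she produces a world of random complexity $i$, the mean number of retractions is then at most $\mathbb E\,R_i(M)$.

**Proposition 6.** *Let $0<\theta<1$. There is a sequence of forest problems, with a parameter $g\to\infty$, such that $N=o(\sqrt g)$ and $g_n=(1+o(1))g$ uniformly in $n$, and such that every decisive $M$ satisfies*
$$R_n(M)\ge g_n+(\theta-o(1))\sqrt{g\ln g}$$
*for some $n\le N$. The error term does not depend on $M$.*

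**Proof.** Fix $q>0$ with $\theta^2<1-q$. For a large integer $m$, put
$$g=qm,\qquad\Delta=\lceil\sqrt g\,\ln g\rceil,\qquad N=\left\lfloor\frac{\sqrt g}{(\ln g)^2}\right\rfloor,\qquad g_j=\lceil g\rceil+(j+1)\Delta,\qquad b=m^2.$$
Nature presents the empty set and then proceeds in two phases.

*First phase.* In each of $m$ rounds, she selects each tree independently with probability $q$. In a single input, she advances every selected unfinished tree to a uniformly random child. Let $L_j$ be the number of times tree $j$ is selected. The $L_j$ are independent binomial variables with mean $g$.

Let $\Gamma$ be the event that $|L_j-g|\le\Delta/2$ for all $j$. By Hoeffding's inequality,
$$1-\Pr(\Gamma)\le2(N+1)\exp\bigl(-q(\ln g)^2/2\bigr)=o(1/g).$$
On $\Gamma$, no tree is finished in this phase. As long as no tree is finished, (F1) shows that a round refutes the current answer with conditional probability at least $q(1-1/b)$. So the phase costs at least
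$$qm(1-1/b)\Pr(\Gamma)=g-o(1)$$
expected retractions.

*Second phase.* Let $i$ be the least index minimizing $L_i$. Nature presents $Z_i$. On $\Gamma$, every $j>i$ satisfies $g_j\ge g_i+\Delta$ and $L_j\le L_i+\Delta$. So each tree $j\ge i$ has at least $g_i-L_i$ steps left. In that event, nature advances all of these trees at random, simultaneously, $g_i-L_i$ times. By (F1) and (F2), each such round refutes the current answer with conditional probability at least $1-1/b$.

Whether or not $\Gamma$ holds, she then completes the input to a world of complexity $i$, by (F3). Both $g_N/b$ and $g_N(1-\Pr(\Gamma))$ tend to 0. Adding the two phases gives
$$\mathbb E\bigl[R_i(M)-g_i\bigr]\ge\mathbb E\bigl[g-\min_jL_j\bigr]-o(1).\tag{3}$$

For fixed $q$, the probability that a binomial variable with $m$ trials falls more than $x$ standard deviations below its mean is asymptotic to the normal tail probability, provided that $x\to\infty$ and $x^3/\sqrt m\to0$ (Feller 1968, Section VII.6). Hence
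$$\Pr\bigl(L_j<g-\theta\sqrt{g\ln g}\bigr)=g^{-\theta^2/(2(1-q))+o(1)}.$$
Here $\theta^2/(2(1-q))<1/2$, whereas $N=g^{1/2-o(1)}$. So, with probability tending to 1, some $L_j$ is that small.

Also, $g-\min_jL_j\ge-|L_0-g|$ and $\mathbb E|L_0-g|\le\sqrt g$. The right side of (3) is therefore at least $(\theta-o(1))\sqrt{g\ln g}$, and some value $n$ of $i$ does at least as well as the mean. □

**Proposition 7.** *Let $0\le\theta<4$. There is an $N$ such that the following holds for every integer $m\ge1$. In the forest problem with $b=2$ and $g_j=m(j+1)$, every deterministic decisive $M$ has $R_n(M)>m(\theta n+5)$ for some $n\le N$.*

**Proof.** Suppose that $R_n(M)\le m(\theta n+5)$ for all $n\le N$. Nature presents the empty set and then repeats the following step, in which $j$ is the level of the current answer.

- If tree $j$ is unfinished, she advances it to a child that the answer omits. This is possible by (F1), and it forces a retraction.
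- If tree $j$ is finished, she *records* the number $j+1$. She stops if $j=N$, and otherwise presents $Z_{j+1}$.

The process ends, because each step that does not stop it presents a new effect. By (F2), the recorded numbers increase. Call them $x_1<\dots<x_l=N+1$, and put $x_0=0$.

When $x_k$ is recorded, the finished trees have already cost at least $m(x_1+\dots+x_k)$ retractions. By (F3), the input at that moment extends to a world of complexity $x_{k-1}$. Hence, for $1\le k\le l$,
$$x_1+\dots+x_k\le\theta x_{k-1}+5.\tag{4}$$

It remains to show that only finitely many increasing sequences of positive integers satisfy (4), for then we can take $N$ larger than all their entries. We use Azar's argument for online bidding (Chrobak et al. 2006, Lemma 3).

Each sequence has finitely many continuations by one term. So if there were infinitely many sequences, König's lemma would give an infinite one. Let $\sigma_k$ be its partial sums, and fix $\theta'\in(\theta,4)$. For large $k$, (4) gives $\sigma_k\le\theta'(\sigma_{k-1}-\sigma_{k-2})$. The ratios $q_k=\sigma_k/\sigma_{k-1}$ then satisfy
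$$q_k\le\theta'\left(1-\frac1{q_{k-1}}\right)\le\frac{\theta'}4\,q_{k-1}.$$
So $q_k\to0$, although $q_k>1$. □

**Proposition 8.** *Let $M$ be weakly Ockham, and let $e$ be a nonempty input sequence with $S_e\in\mathcal A_k$. The supremum, over extensions of $e$, of the expected number of retractions after $e$ is at least $H_{k+1}-1$. Consequently, $R_\infty(M)\ge H_{r+1}-1$.*

**Proof.** We argue by induction on $k$, the case $k=0$ being trivial. Let $k\ge1$, put $A=S_e$, and let
$$\mathcal B=\{B\in\mathcal A_{k-1}:B\supseteq A\}.$$
Then $A\in\mathcal B$, and every theory is inadmissible at some member of $\mathcal B$.

It suffices to find $B\in\mathcal B$ at which $M_e$ is inadmissible with probability at least $1/(k+1)$. Presenting $B$ then costs that much, and the induction hypothesis adds $H_k-1$.

*Case 1: there is no tie at some $B\in\mathcal B$.* Only one theory is admissible at $B$, and it is inadmissible at some $B'\in\mathcal B$. So every theory is inadmissible at $B$ or at $B'$. For one of the two, $M_e$ is inadmissible with probability at least $1/2\ge1/(k+1)$.

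*Case 2: there is a tie at every member of $\mathcal B$.* Then admissibility at $B\in\mathcal B$ just means containing $B$, so no theory contains all the members of $\mathcal B$.

Suppose first that the union of every finite subfamily of $\mathcal B$ is contained in a theory. Enumerate the countable family $\mathcal B$ and present its members in turn. Every initial segment of this presentation is an input sequence, and every theory is eventually refuted. At any stage, the answer lies in some finite set of theories with probability at least $1/2$, and all of those theories are refuted by a later stage. So the expected number of retractions is unbounded, which proves the claim directly.

Otherwise, choose a minimal subfamily $B_1,\dots,B_m$ whose union is contained in no theory. The answer $M_e$ always fails to contain some $B_i$. If $m\le k+1$, one of the $B_i$ therefore refutes $M_e$ with probability at least $1/(k+1)$, as required.

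If $m>k+1$, present the $B_i$ in uniformly random order, stopping before the last. By minimality, this yields an input sequence. When $j\ge2$ sets remain, the current answer contains those already presented, so it fails to contain one of the remaining $j$. The next input refutes it with probability at least $1/j$. Some order therefore costs at least
$$\sum_{j=2}^m\frac1j\ge H_{k+1}-1$$
expected retractions. This completes the induction.

For the last assertion, present a member of $\mathcal A_k$ as the first input, for each finite $k\le r$. □
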